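# The ω-Condition Number and the Complexity of Monotone Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The ω-condition number of a matrix is the arithmetic mean of its singular values divided by their geometric mean. For a positive definite linear system of order $n$, Kaporin showed that $n\log\omega$ controls the number of conjugate gradient iterations. We show that the same quantity controls the complexity of nonlinear, nonsmooth, nonsymmetric equations $F(x)=0$.

We assume that $F$ is Lipschitz and monotone, that almost every Jacobian satisfies $n\log\omega\le\Psi$, and that the mean singular value varies from point to point by at most a factor of two. The Jacobians need not be continuous or share singular vectors. If $\bar\kappa$ bounds their classical condition numbers, then a deterministic method reduces the residual by a factor $\varepsilon$, from any starting point, with
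$$O\big(\Psi^3\log^4(\bar\kappa\Psi)\log(1/\varepsilon)\big)$$
evaluations of $F$. The count is also $O(\Psi^6\log(1/\varepsilon))$, for all $n$ and $\bar\kappa$.

The exponent three is optimal. When $\Psi$ is large and $n,\bar\kappa$ exceed fixed powers of $\Psi$, every deterministic method needs at least a constant times $\Psi^3\log(1/\varepsilon)/\log^7\Psi$ evaluations, even if each evaluation also returns all generalized Jacobians.

## 1 Introduction

Clustered spectra make linear systems easy, and the classical condition number $\kappa$ does not measure clustering. For this reason Jung, Torregrosa-Belén and Wolkowicz [9] advocate the measure
$$\omega(J)=\frac{\bar\sigma(J)}{|\det J|^{1/n}},\qquad \bar\sigma(J)=\frac1n\sum_{i=1}^n\sigma_i(J),$$
which originates in the study of quasi-Newton updates [4]. They use it to condition the generalized Jacobians of a nonsmooth monotone equation. In their conclusion they propose using $\omega$ in complexity analysis, and they point to the extension from eigenvalues to singular values.

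We study the question behind this program: *if the Jacobians are well conditioned in the sense of $\omega$, is the nonlinear equation itself easy to solve?* Cheap Newton systems do not settle this. Without continuity, the Jacobian at one point says nothing about the Jacobian at the next.

For monotone maps whose Jacobians have a common scale, we give a positive answer. We also determine the deterministic complexity in high dimension, up to powers of $\log(\bar\kappa\Psi)$, when $\bar\kappa$ exceeds a fixed power of $\Psi$.

### 1.1 Background and Preliminaries

For $A\succ0$, Kaporin [10] proved that conjugate gradients reduces the residual by a factor $\varepsilon$ in
$$O\big(n\log\omega(A)+\log(1/\varepsilon)\big)\tag{1.1}$$
iterations. His argument needs one fixed symmetric matrix.

The classical global bounds for nonlinear monotone equations are of two kinds. Extragradient methods [11, 16] have bounds that are independent of $n$ but polynomial in the condition number. For general strongly monotone maps, polynomial dependence is unavoidable [20]. Cutting plane methods [17, 18] depend logarithmically on the condition number, but at least linearly on $n$. The hypothesis $n\log\omega\le\Psi$ allows $n$ to be arbitrary and $\kappa$ to be exponential in $\Psi$.

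Finer bounds are known when the derivative is Lipschitz continuous. Jiang and Mokhtari [8] obtain global superlinear rates for quasi-Newton methods on monotone equations. Liu, Zhao, Xu, Yue and Fang [13] exploit decay of the Hessian spectrum in minimization. These results do not cover the discontinuous Jacobians that motivate [9].

Some hypothesis such as monotonicity is needed for methods that use only values of $F$. A cyclic shift has $\omega=1$, yet GMRES can take $n$ steps on it [15].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\mathbb B$ for the closed unit ball. Singular values are in decreasing order. We set
$$\operatorname{sym}J=\tfrac12(J+J^T),\qquad \log_+t=\max\{0,\log t\},\qquad \psi(t)=t-1-\log t.$$
The letters $c,C$ denote positive absolute constants whose values may change.

A map $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. It is *$\eta$-cocoercive* if this inner product is at least $\eta\|F(x)-F(y)\|^2$. Gradients of convex functions and gradient fields $(\nabla_uf,-\nabla_vf)$ of convex-concave functions are monotone.

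For $\Psi\ge2$ and $\bar\kappa\ge1$, let $\mathcal M(n,\Psi,\bar\kappa)$ be the set of Lipschitz monotone maps $F:\mathbb R^n\to\mathbb R^n$ whose Jacobian $J=F'(x)$, at almost every $x$, is nonsingular and satisfies
$$n\log\omega(J)\le\Psi,\qquad 1\le\bar\sigma(J)\le2,\qquad \kappa(J)\le\bar\kappa.\tag{1.2}$$
By Lemma 2.2, the first two conditions imply the third with $\bar\kappa=6\Psi e^{\Psi+1}$.

An *$\varepsilon$-solution* from the starting point $x_0$ is a point $x$ with $\|F(x)\|\le\varepsilon\|F(x_0)\|$. A deterministic *local method* chooses each query from the germs of $F$ at the earlier queries. Thus it may use values, Jacobians and generalized Jacobians. We count its output as a query.

### 1.3 Outline and Main Results

**Theorem 1.1.** *Let $0<\varepsilon\le1/2$.*

1. *There is a deterministic method that, given $\Psi$, $\bar\kappa$ and any $x_0$, finds an $\varepsilon$-solution for every $F\in\mathcal M(n,\Psi,\bar\kappa)$ using at most*
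$$C\min\{\Psi^3\log^4(\bar\kappa\Psi),\ \Psi^6\}\,\log(1/\varepsilon)$$
*values of $F$.*
2. *Let $\Psi\ge C$, $n\ge\Psi^3$ and $\bar\kappa\ge\Psi^C$. For every deterministic local method there is an $F\in\mathcal M(n,\Psi,\bar\kappa)$ on which it needs at least*
$$c\,\Psi^3\log(1/\varepsilon)/\log^7\Psi$$
*queries to find an $\varepsilon$-solution from $x_0=0$.*

The theorem counts evaluations. The method also computes projections and centroids exactly, and we do not bound that arithmetic.

**Example 1.2 (Generalized Jacobians).** Let $F$ be Lipschitz and monotone. Suppose that almost every Jacobian has the form $Q+M$, with $Q$ orthogonal, $\|M\|_*\le\tau$ and $\sigma_n(Q+M)\ge\mu$, where $\mu\le1/2$. Both $Q$ and $M$ may depend on the point. For instance, $M$ can be an update $U\operatorname{Diag}(\gamma)U^T$ as in [9], with changing active columns.

Mirsky's inequality gives $\sum_i|\sigma_i-1|\le\tau$, and (2.2) below then gives $n\log\omega\le2\tau\log(1/\mu)$. If $n\ge3\tau$, Theorem 1.1 applies to $\frac32F$. The cost is polynomial in $\tau$ and $\log(1/\mu)$.

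Section 2 shows that $\omega$ limits the number of independent directions in which approximate solutions can extend. Section 3 uses this to prove Item 1 and a corollary on fixed points. Section 4 proves Item 2. Conclusions are in Section 5.

## 2 Properties: ω and the Geometry of Monotone Maps

### 2.1 Basic Properties

We use standard singular value inequalities [2] and the following standard facts; see, e.g., [1] for monotone maps.

**Fact 2.1.**

1. *A Lipschitz map is differentiable almost everywhere. It is nonexpansive, monotone or $\eta$-cocoercive if almost all of its Jacobians are.*
2. *If $F$ is Lipschitz and monotone and $\lambda>0$, then $I+\lambda F$ is a bi-Lipschitz bijection with a nonexpansive inverse. In particular, it and its inverse preserve null sets.*
3. *(Kirszbraun.) A nonexpansive map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.*
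4. *A $\Lambda$-Lipschitz gradient of a convex function is $(1/\Lambda)$-cocoercive.*

The upper bound needs only the following hypothesis, where $L,\bar\kappa\ge1$ and $\Psi\ge2$: the map $F$ is monotone and $L$-Lipschitz, and almost everywhere
$$\sigma_n(F')\ge1/\bar\kappa,\qquad \sum_i\log_+\frac1{2\sigma_i(F')}\le2\Psi.\tag{2.1}$$

**Lemma 2.2.** *Every $F\in\mathcal M(n,\Psi,\bar\kappa)$ satisfies this hypothesis with $L=6\Psi$, and with $\bar\kappa$ replaced by $\min\{\bar\kappa,e^{\Psi+1}\}$.*

*Proof.* By the definition of $\omega$,
$$\sum_i\psi(\sigma_i/\bar\sigma)=n\log\omega,\qquad \sum_i\psi(\sigma_i)=n\log\omega+n\psi(\bar\sigma).\tag{2.2}$$
So each $t=\sigma_i/\bar\sigma$ has $\psi(t)\le\Psi$. Since $\psi(t)\ge\max\{t/2-1,\,-1-\log t\}$, we get
$$e^{-\Psi-1}\le\sigma_i\le4(\Psi+1)\le6\Psi.$$
Also $\sigma_n\ge\sigma_1/\bar\kappa\ge1/\bar\kappa$.

If $\sigma_i<1/2$, then $\psi(t)\ge\psi(\sigma_i)\ge\frac12\log\frac1{2\sigma_i}$. The last inequality holds because the difference of its two sides has minimum $\log2-\frac12>0$. Summing gives (2.1). ∎

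In the rest of Sections 2 and 3, $F$ is monotone, $L$-Lipschitz and satisfies (2.1).

**Lemma 2.3.** *$F$ has a unique zero $x^*$, and $\|x-x^*\|\le4\bar\kappa\|F(x)\|$ for all $x$.*

*Proof.* Almost every Jacobian satisfies
$$\|(I+\bar\kappa J)v\|^2\ge\|v\|^2+\bar\kappa^2\|Jv\|^2\ge2\|v\|^2.$$
Hence $(I+\bar\kappa F)^{-1}$ is a contraction with factor $1/\sqrt2$. Its fixed points are the zeros of $F$, and it moves $x$ by at most $\bar\kappa\|F(x)\|$. Banach's theorem gives the result, since $(1-1/\sqrt2)^{-1}<4$. ∎

The set of matrices satisfying (2.1) is not convex: two opposite skew-symmetric orthogonal matrices average to zero. We therefore pass to the resolvent and the Yosida map,
$$T=(I+F)^{-1},\qquad E=I-T=F\circ T.$$
The Jacobians of $E$ satisfy inequalities that are affine in $E'$, and so survive averaging.

**Lemma 2.4.** *For almost every $x$ and all $X\succeq0$,*
$$\log\det(I+X)\le4\Psi+9\operatorname{tr}(E'(x)X).\tag{2.3}$$

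*Proof.* Almost everywhere, $Y:=E'(x)=J(I+J)^{-1}$ with $J$ satisfying (2.1). For $v=(I+J)u$ we have
$$\langle Yv,v\rangle=\langle Ju,u\rangle+\|Ju\|^2\ge\|Yv\|^2.$$
Thus $\operatorname{sym}Y\succeq Y^TY$.

Obtain $H$ from $9Y^TY$ by replacing each eigenvalue above $1$ by $1$. Then $H\preceq I$ and $H\preceq9\operatorname{sym}Y$. Therefore
$$\log\det(I+X)+\log\det H=\log\det(H+H^{1/2}XH^{1/2})\le\operatorname{tr}(HX)\le9\operatorname{tr}(YX).$$
Since $Y^{-1}=I+J^{-1}$, we also have
$$-\log\det H\le2\sum_i\log_+\frac{1+1/\sigma_i(J)}3\le2\sum_i\log_+\frac1{2\sigma_i(J)}\le4\Psi.\qquad∎$$

### 2.2 Certificates and Independent Directions

A monotone equation has no objective function. In its place we use the accuracy certificates of [17]; see also the enlargements of [3].

A *certificate* is a pair $(y,r)$, consisting of a point and an affine function, of the form
$$y=\sum_t\theta_ty_t,\qquad r(x)=\sum_t\theta_t\langle F(y_t),y_t-x\rangle,$$
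where the finitely many weights $\theta_t\ge0$ sum to one. By monotonicity,
$$r(x)\ge\langle F(x),y-x\rangle\ \text{ for all }x,\qquad\text{and in particular } r(x^*)\ge0.\tag{2.4}$$

From now on we fix
$$N=\lceil8\Psi\rceil,\qquad\beta=\log(2N),\qquad B=1000\sqrt{N\beta}.$$
The next theorem is the geometric core of the paper. It is similar in spirit to dimension bounds for invariant sets in terms of singular values [5], but it applies to finitely many approximate solutions.

**Theorem 2.5.** *Let $s>0$. There are no certificates $(y_0,r_0),\dots,(y_N,r_N)$ such that*

1. *$\|\nabla r_i\|\le8s$ and $r_i(y_k)\le11s^2$ for all $i,k$;*
2. *for each $i\ge1$, the point $y_i$ has distance at least $Bs/4$ from the affine hull of $y_0,\dots,y_{i-1}$.*

*Proof.* Suppose they exist, and let $K$ be the convex hull of the $y_i$. We use two claims.

**Claim 1:** $\langle E(x),x'-x\rangle\le27s^2$ for all $x,x'\in K$.

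Apply (2.4) at $T(x)=x-E(x)$. This gives
$$\langle E(x),y_i-x\rangle+\|E(x)\|^2\le r_i(T(x))\le11s^2+8s\|E(x)\|.$$
So $\langle E(x),y_i-x\rangle\le11s^2+16s^2$. Taking convex combinations over $i$ proves the claim.

Let $\tilde E$ be a smooth mollification of $E$, close enough to $E$ that Claim 1 holds for it with $28s^2$. It satisfies (2.3) at every point. Put $v_i=(y_i-y_0)/(4N)$ for $1\le i\le N$.

**Claim 2:** At some point $x$ we have $\sum_iv_i^T\tilde E'(x)v_i\le56\beta s^2$.

Define
$$x(t)=y_0+\sum_i(2+t_i)v_i,\qquad w_i(t)=\langle\tilde E(x(t)),v_i\rangle.$$
Then $x(t)\in K$ for $t\in[-2,2]^N$. For $t\in[-1,1]^N$, use Claim 1 with $x'=x(t+\operatorname{sign}w(t))$ to get $\|w(t)\|_1\le28s^2$.

Let the $t_i$ be independent, with density $\phi(\tau)$ proportional to $e^{-\beta|\tau|}$ on $[-1,1]$. Then $\phi(\pm1)=\beta/(4N-2)$. Integration by parts in each coordinate gives
$$\mathbb E\sum_i\partial_iw_i\le\beta\,\mathbb E\sum_iw_i\operatorname{sign}t_i+2N\phi(1)\cdot28s^2\le56\beta s^2.$$
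The claim follows because $\partial_iw_i=v_i^T\tilde E'(x(t))v_i$.

To finish, let $a_i=4(y_i-y_0)/(Bs)=16Nv_i/(Bs)$ and $X=\sum_ia_ia_i^T$. Each $a_i$ has distance at least $1$ from the span of its predecessors. So, starting from $I$, each term $a_ia_i^T$ at least doubles the determinant. By (2.3) and Claim 2,
$$N\log2\le\log\det(I+X)\le4\Psi+9\cdot256\cdot56\,\frac{N^2\beta}{B^2}\le0.5N+0.13N.$$
This is false. ∎

## 3 Solving Monotone Equations with Bounded ω

### 3.1 Certificates Near a Subspace

We first find a certificate that is small on a convex set lying near a known subspace. The dimension of the subspace and the thickness of the set contribute additively to the cost.

The proof combines the extragradient step [11, 16], the center of gravity method [18], and a Gaussian change of measure familiar from margin bounds [12]. A cutting plane estimate that adds a squared norm to a log-determinant also appears in [21].

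**Fact 3.1 (Grünbaum's inequality, [14]).** *Under a log-concave probability density, each halfspace whose boundary passes through the mean has probability between $1/e$ and $1-1/e$.*

**Lemma 3.2.** *Let $V$ be a subspace of dimension $d$. Let $D$ be a nonempty compact convex set whose points satisfy $\|x\|\le R$ and $\operatorname{dist}(x,V)\le\rho$. Let $\delta>0$ and $q=2+d+L\rho^2/\delta$. Then*
$$O\big(q\log q+d\log(2+LR^2/\delta)\big)\tag{3.1}$$
*evaluations of $F$ suffice to find a certificate $(y,r)$ with $y\in D$ and $r\le\delta$ on $D$.*

*Proof.* Let $\Pi$ be the projection onto $D$. For any point $z$, put
$$y=\Pi(z-F(z)/L),\qquad z^+=\Pi(z-F(y)/L),\qquad g=z-z^+.$$
For $x\in D$, the two projection inequalities and the Lipschitz bound give
$$\begin{aligned}
\langle F(y),z^+-x\rangle/L&\le\langle g,z-x\rangle-\|g\|^2,\\
\langle F(y),y-z^+\rangle/L&\le\langle z-y,y-z^+\rangle+\|z-y\|\,\|y-z^+\|\le\tfrac12\|g\|^2.
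\end{aligned}$$
Adding them, we obtain
$$\langle g,z-x\rangle\ge\langle F(y),y-x\rangle/L+\tfrac12\|g\|^2.\tag{3.2}$$
If $g=0$, the single point $y$ gives the required certificate. We assume this never happens.

Let the integer $M$ be a sufficiently large constant multiple of the expression in (3.1), and put $\alpha^2=\delta/(L\log2M)$. Let $\nu$ be the centered Gaussian measure with variance $R^2+\alpha^2$ on $V$ and variance $\alpha^2$ on $V^\perp$.

Start with $K_0=\mathbb R^n$. For $t=1,\dots,M$, let $z_t$ be the mean of $\nu$ conditioned on $K_{t-1}$. Compute $y_t,g_t$ as above, and set
$$K_t=K_{t-1}\cap\{x:\langle g_t,z_t-x\rangle\ge0\}.$$
By Fact 3.1, these sets have positive measure and $\nu(K_M)\le(1-1/e)^M$.

Suppose that some $x\in D$ satisfies $\langle F(y_t),y_t-x\rangle\ge\delta$ for every $t$. Then (3.2) gives
$$\langle g_t,z_t-x\rangle\ge\|g_t\|\sqrt{2\delta/L}.$$
So the Gaussian $\nu_x=\mathcal N(x,\alpha^2I)$ violates each cut with probability at most $1/(2M)$, and $\nu_x(K_M)\ge1/2$. The data processing inequality and the formula for the relative entropy of two Gaussians give
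$$\frac M2\log\frac e{e-1}-\log2\le\operatorname{KL}(\nu_x\|\nu)\le\frac12\Big(1+\frac{\rho^2}{\alpha^2}+d\log\big(1+R^2/\alpha^2\big)\Big).$$
Hence $M\le C\big(q\log2M+d\log(2+LR^2/\delta)\big)$, contrary to the choice of $M$.

Therefore $\max_{x\in D}\min_t\langle F(y_t),y_t-x\rangle\le\delta$. The minimax theorem supplies the weights $\theta_t$. ∎

### 3.2 Learning the Subspace

It suffices to halve the residual. Translating $x$, and dividing $x$ and $F$ by the same positive number, leaves the Jacobians unchanged. So we assume $x_0=0$ and $\|F(0)\|=1$. By Lemma 2.3, $\|x^*\|\le R:=4\bar\kappa$.

The method stores certificates and lets $V$ be the span of their points. Theorem 2.5 requires $r_i(y_k)$ to be small in *both* orders. Lemma 3.2 makes a new function small at the old points. For the other order, we keep later points where the old functions are small. This is safe only after we have proved that each old function is small at the unknown point $x^*$. The method obtains this proof by contradiction, using searches at coarser scales.

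Define the scales
$$s_j=\frac{2^j}{36\sqrt L},\qquad\rho_j=Bs_j,\qquad j=0,\dots,\bar\jmath,$$
where $\bar\jmath\ge0$ is the first index with $\rho_{\bar\jmath}\ge R$. Each scale has a list $\mathcal S_j$ of stored certificates, initially empty. The subspace $V$ is spanned by the points in all the lists. We set
$$\begin{aligned}
Z_j&=\{x:\operatorname{dist}(x,V)\le\rho_j\},\\
P&=\{x\in R\mathbb B:\ r(x)\le9s_j^2\text{ for all }j\text{ and all }(y,r)\in\mathcal S_j\},\\
Q_j&=\{x\in Z_j\cap(R+s_j)\mathbb B:\ r(x)\le11s_j^2\text{ for all }(y,r)\in\mathcal S_j\}.
\end{aligned}$$
Note that $P\cap Z_j\subseteq Q_j$.

**Algorithm 3.1.** Repeat the following *sweep*.

1. Set $\Omega=P$.
2. For $j=0,\dots,\bar\jmath$, skip scale $j$ if $\Omega\cap Z_j=\emptyset$. Otherwise, apply Lemma 3.2 with $\delta=s_j^2$ and
$$D=\tfrac78(\Omega\cap Z_j)+\tfrac18(Q_j+s_j\mathbb B)$$
to get $(y,r)$, and take one of two steps.
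   - **Cut.** If $r<0$ on $\Omega\cap Z_j$, replace $\Omega$ by $\Omega\cap\{r\ge0\}$.
   - **Candidate.** Otherwise, call $(y,r)$ a *candidate* at scale $j$. If $j=0$, stop and return $y$. If $j\ge1$, reset $\Omega=P\cap\{r\ge9s_j^2\}$.
3. Store the last candidate of the sweep in the list of its scale. Update $V$, $P$, $Z_j$ and $Q_j$.

**Theorem 3.3.** *Let $F$ be monotone and $L$-Lipschitz and satisfy (2.1), and let $\ell=\log(2\bar\kappa\Psi L)$. Algorithm 3.1 halves the residual using*
$$O\Big(\Psi^2\ell^2\big(\ell^2+L\log^2(\Psi L\ell)\big)\Big)\tag{3.3}$$
*evaluations of $F$. In particular, it uses $O(\Psi^2L\ell^4)$ evaluations.*

*Proof.* We establish four claims. When $j$ is fixed we write $s=s_j$.

**Claim 1:** A candidate at scale $j$ satisfies
$$r\le8s^2\text{ on }Q_j,\qquad\|\nabla r\|\le8s,\qquad r(y)\le s^2.$$
If $j=0$, then $\|F(y)\|\le1/2$.

There is an $x\in\Omega\cap Z_j\subseteq Q_j$ with $r(x)\ge0$. For $z\in Q_j+s\mathbb B$ we have $\frac78r(x)+\frac18r(z)\le s^2$, so $r(z)\le8s^2$. Letting $z$ range over $x+s\mathbb B$ bounds $\nabla r$. The third inequality holds because $y\in D$.

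Now apply (2.4) at $y-F(y)/(2L)$. By the Lipschitz bound,
$$\frac{\|F(y)\|^2}{4L}\le s^2+\frac{8s\|F(y)\|}{2L}.$$
Thus $\|F(y)\|\le(16+2\sqrt L)s$, which is at most $1/2$ when $j=0$.

**Claim 2:** After scale $j$ is processed without stopping, $\Omega\cap Z_j=\emptyset$.

This is clear after a skip or a cut. After a candidate, it follows from Claim 1 and $P\cap Z_j\subseteq Q_j$.

**Claim 3:** We always have $x^*\in P$, and every completed sweep has a candidate.

Assume that $x^*\in P$ when the sweep begins. By Claim 2 the set $\Omega$ is empty at the end, because $P\subseteq Z_{\bar\jmath}$. By (2.4), a cut never removes $x^*$. So there was a reset, and $x^*$ was not in $\Omega$ immediately after the last one. Hence the last candidate satisfies $r(x^*)<9s_j^2$. Storing it keeps $x^*$ in $P$.

**Claim 4:** Each list has at most $N$ entries.

We show by induction that all entries $(y_a,r_a),(y_b,r_b)$ of $\mathcal S_j$ satisfy
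$$r_a(y_b)\le11s^2,\qquad\|y_a\|\le R+s.$$
These inequalities and $y_a\in V$ place the old points in $Q_j$. So a new entry $(y,r)$ has $r(y_a)\le8s^2$ and $r(y)\le s^2$, by Claim 1.

Write $y=\frac78x+\frac18z$, with $x\in\Omega\subseteq P$ and $z\in Q_j+s\mathbb B$. Then $\|y\|\le R+s$. Since $\|\nabla r_a\|\le8s$,
$$r_a(y)\le\tfrac78\cdot9s^2+\tfrac18(11+8)s^2\le11s^2.$$
This completes the induction.

Entries are stored only for $j\ge1$, and $x\notin Z_{j-1}$ by Claim 2. Therefore, before $V$ is updated,
$$\operatorname{dist}(y,V)\ge\tfrac78\cdot\tfrac12\rho_j-\tfrac18(\rho_j+s)\ge\rho_j/4.$$
As $V$ contains the earlier points, $N+1$ entries would contradict Theorem 2.5.

We now count. Since $\bar\jmath=O(\ell)$, there are $O(\Psi\ell)$ sweeps and $O(\Psi\ell^2)$ calls to Lemma 3.2. Each call has radius at most $R+s_j$ and thickness at most $2\rho_j$, so
$$d=O(\Psi\ell),\qquad q=O(\Psi\ell+L\Psi\log\Psi).$$
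The last logarithm in (3.1) is $O(\ell)$. This gives (3.3). ∎

*Proof of Theorem 1.1, Item 1.* Run Algorithm 3.1 $\lceil\log_2(1/\varepsilon)\rceil$ times, each time from the previous output, and stop if a zero is found. By Lemma 2.2 we may take $L=6\Psi$ and $\ell=O(\min\{\log(\bar\kappa\Psi),\Psi\})$. Substituting in (3.3) gives both bounds. ∎

### 3.3 Fixed Points of Nonexpansive Maps

Finding a point with fixed point residual $\varepsilon$ for a general nonexpansive map takes order $1/\varepsilon$ evaluations in high dimension [19]. The classical bounds that are logarithmic in $1/\varepsilon$ grow with $n$ [7]. Both costs can be avoided if the map contracts in all but $k$ directions at each point, even when those directions change with the point.

**Corollary 3.4.** *Let $G:\mathbb R^n\to\mathbb R^n$ be nonexpansive, with a fixed point in $\mathbb B$. Suppose that $\sigma_{k+1}(G')\le\gamma<1$ almost everywhere, for given $\gamma$ and $k\ge1$. For $0<\varepsilon\le1/2$, a point with $\|x-G(x)\|\le\varepsilon$ can be found using*
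$$O\Big(\frac{k^2}{1-\gamma}\log^7\frac{2k}{\varepsilon(1-\gamma)}\Big)$$
*evaluations of $G$.*

*Proof.* Let $\mu=\varepsilon/4$ and $F(x)=(1+\mu)x-G(x)$. The map $F/(1-\gamma)$ is monotone and $3/(1-\gamma)$-Lipschitz. Its Jacobians have all singular values at least $\mu$, and all but $k$ of them at least $1$. So it satisfies (2.1) with $\bar\kappa=1/\mu$ and $\Psi=k\log(1/\mu)$.

Since $\|F(0)\|\le2$, repeated use of Theorem 3.3 gives $\|F(x)\|\le\mu$ within the stated count. For a fixed point $\hat x\in\mathbb B$, monotonicity of $I-G$ gives
$$\mu\langle x,x-\hat x\rangle\le\langle F(x),x-\hat x\rangle\le\mu\|x-\hat x\|.$$
Hence $\|x-\hat x\|\le2$ and $\|x\|\le3$. Thus $\|x-G(x)\|\le4\mu$. ∎

## 4 A Lower Bound for Deterministic Local Methods

We answer the queries according to a hard linear equation. We then show that finitely many such answers also fit a nonlinear map whose Jacobians have small $\omega$.

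### 4.1 Interpolation with Small Nuclear Norm

For $\nu\ge2$, put $\Lambda_\nu=2e(1+2\log\nu)$. The next proof uses the envelope construction of optimal stopping and the usual $\ell_q$ smoothing of a maximum.

**Lemma 4.1.** *Let $\{g_i\}$ be between $2$ and $\nu$ distinct points, and let $d_i=\min_{k\ne i}\|g_k-g_i\|$. There is a convex function $f$ with Lipschitz gradient such that*

1. *$\operatorname{tr}\nabla^2f\le\Lambda_\nu$ almost everywhere, and $\|\nabla f\|\le\max_i\|g_i\|$;*
2. *$\nabla f=g_i$ on $g_i+(d_i/4)\mathbb B$.*

*Proof.* Let $a_k(u)=\langle g_k,u\rangle-\frac12\|g_k\|^2$ and $a=\max_ka_k$. Fix $i$ and $u_0\in g_i+(d_i/4)\mathbb B$. For $k\ne i$, let $n_k$ be the unit vector along $g_k-g_i$. Then
$$(a_k-a_i)(u_0+v)\le\langle g_k-g_i,v\rangle-\tfrac14\|g_k-g_i\|^2\le\langle n_k,v\rangle^2.$$
So, with $q=2+2\log\nu$,
$$a(u)\le b(u):=a_i(u)+\Big(\sum_{k\ne i}|\langle n_k,u-u_0\rangle|^q\Big)^{2/q}.$$
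The function $\|t\|_q^2$ has a Lipschitz gradient. For $t\ne0$, its Hessian is at most $2(q-1)\operatorname{Diag}\big((|t_k|/\|t\|_q)^{q-2}\big)$. Hölder's inequality therefore gives, almost everywhere,
$$\operatorname{tr}\nabla^2b\le2(q-1)\nu^{2/q}\le\Lambda_\nu.$$

Let $\xi$ be a standard Gaussian vector, and define
$$(\mathcal Eh)(u)=\sup_{t\ge0}\big\{\mathbb E\,h(u+\sqrt t\,\xi)-\Lambda_\nu t/2\big\}.$$
This operation preserves order and satisfies $\mathcal Eh\ge h$. When its value is finite, it preserves convexity and Lipschitz constants. The bound on $\nabla^2b$ gives $\mathcal Eb=b$.

Hence the iterates $\mathcal E^ka$ increase to a convex function $f$ with $a\le f\le b$ and Lipschitz constant at most $\max_i\|g_i\|$. The function $f$ does not depend on $i$ or $u_0$.

By monotone convergence, $\mathbb Ef(u+\sqrt t\,\xi)\le f(u)+\Lambda_\nu t/2$. Letting $t\downarrow0$ shows that the distributional Laplacian of $f$ is at most $\Lambda_\nu$. The distributional Hessian is positive semidefinite, so it is bounded, and $\nabla f$ is $\Lambda_\nu$-Lipschitz. Finally, $f\ge a_i$ and $f(u_0)\le b(u_0)=a_i(u_0)$. Thus $\nabla f(u_0)=g_i$. ∎

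**Lemma 4.2.** *Let $\Gamma_0$ be injective and $\eta$-cocoercive. Let $\{y_i\}$ be between $2$ and $\nu$ distinct points, let $g_i=\Gamma_0(y_i)$, and define $d_i$ as above. There is a Lipschitz monotone map $\Gamma$ such that*

1. *$\|\Gamma'\|_*\le2\Lambda_\nu/\eta$ almost everywhere, and $\|\Gamma(x)\|\le\max_i\|g_i\|$ for all $x$;*
2. *$\Gamma=g_i$ on $y_i+(\eta d_i/8)\mathbb B$.*

*Proof.* Put $w_i=y_i-\frac\eta2g_i$. Then $\langle w_i-w_k,g_i-g_k\rangle>0$ for $i\ne k$. So $g_i\mapsto g_i-\tau w_i$ is nonexpansive for small $\tau>0$. Write its Kirszbraun extension as $I-\tau W$. Then $W$ is Lipschitz and monotone, and $W(g_i)=w_i$.

With $f$ from Lemma 4.1, define
$$\Theta(u)=\tfrac\eta2u+W(\nabla f(u)).$$
For two points, let $\Delta u,\Delta g,\Delta x$ denote the differences of $u$, $\nabla f(u)$ and $\Theta(u)$. Then
$$\langle\Delta g,\Delta x\rangle\ge\tfrac\eta2\langle\Delta g,\Delta u\rangle\ge\tfrac\eta{2\Lambda_\nu}\|\Delta g\|^2.\tag{4.1}$$
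This bounds $\|\Delta g\|$, and then $\|\Delta u\|$, by a multiple of $\|\Delta x\|$. Also, $\Theta$ is onto by Brouwer's theorem, since $W\circ\nabla f$ is bounded. Thus $\Theta$ is a bi-Lipschitz bijection.

Let $\Gamma=\nabla f\circ\Theta^{-1}$. It is monotone by (4.1), and it inherits the bound on $\nabla f$. Item 2 holds because $\Theta(u)=y_i+\frac\eta2(u-g_i)$ on $g_i+(d_i/4)\mathbb B$.

At almost every $u$, both $X=\nabla^2f(u)$ and the invertible matrix $M=\Theta'(u)$ exist. By (4.1), $\langle Xv,Mv\rangle\ge\frac\eta2\langle Xv,v\rangle$. Hence $\|X^{1/2}v\|\le\frac2\eta\|X^{1/2}Mv\|$ for all $v$. In terms of the Frobenius norm,
$$\|XM^{-1}\|_*\le\|X^{1/2}\|_F\,\|X^{1/2}M^{-1}\|_F\le\tfrac2\eta\operatorname{tr}X.\qquad∎$$

### 4.2 A Hard Linear Equation

We need a matrix that reveals one new coordinate per product, while the inverse of its symmetric part has small trace. We use a directed path with long *backward* edges.

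Let $m=2^p$ with $p\ge1$. For $1\le l\le p$, split $\{1,\dots,m\}$ into consecutive blocks of length $2^l$. Let $C_l$ be the permutation matrix that shifts each block cyclically forward. Define
$$A_0=e_me_m^T+\sum_{l=1}^p(I-C_l).$$

**Lemma 4.3.** *With $\mathbf 1$ the vector of ones:*

1. *$A_0e_i\in\operatorname{span}\{e_1,\dots,e_{i+1}\}$ for $i<m$, and $\mathbf 1^TA_0=e_m^T$;*
2. *$\|A_0v\|^2\le2(p+1)\langle A_0v,v\rangle$ for all $v$;*
3. *$\operatorname{sym}A_0\succ0$ and $\operatorname{tr}(\operatorname{sym}A_0)^{-1}\le(4p+2)m$.*

*Proof.* Item 1 is immediate. Each of the $p+1$ summands $M$ of $A_0$ satisfies $\|Mv\|^2\le2\langle Mv,v\rangle$, which gives Item 2.

For Item 3, note that
$$\langle A_0v,v\rangle=v_m^2+\tfrac12\sum_l\|v-C_lv\|^2.$$
Let $i<m$, and let $2^l$ be the largest power of two dividing $i$. An edge of $C_p$ joins $i$ to $i+1$. If $l\ge1$, an edge of $C_l$ joins $i+1$ to $i+2^l$. In either case we reach $i+2^l$, which is divisible by $2^{l+1}$.

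So at most $2p$ distinct edges join $i$ to $m$. By the Cauchy–Schwarz inequality, $v_i^2\le(4p+2)\langle A_0v,v\rangle$. This bounds each diagonal entry of $(\operatorname{sym}A_0)^{-1}$. ∎

### 4.3 One Stage of the Construction

For matrices with $\operatorname{sym}J\succ0$, define the convex function
$$\varphi(J)=\|J-I\|_*-\log\det\operatorname{sym}J.$$
Since $\det J\ge\det\operatorname{sym}J$, identity (2.2) gives
$$n\log\omega(J)+n\psi(\bar\sigma(J))=\sum_i\psi(\sigma_i(J))\le\varphi(J).\tag{4.2}$$

**Proposition 4.4.** *For $m=2^p$ there is a $\varrho\ge m^{-C}$ with the following property. For every deterministic local method on $\mathbb R^{2m}$, there are a Lipschitz map $G$ and a point $z$ with $\|z\|+2\varrho\le1$ such that*

1. *$G(x)=x$ for $\|x\|\ge1$, and $G(x)=x-z$ for $\|x-z\|\le\varrho$;*
2. *almost everywhere, $\operatorname{sym}G'\succeq m^{-C}I$ and $\varphi(G')\le Cp^2m^{1/3}$;*
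3. *the first $m/2$ queries $x_t$ satisfy $\|x_t-z\|\ge2\varrho$ and $\|G(x_t)\|>\frac12\|G(0)\|$.*

*Proof.* We build the map with an outer radius $R\le m^C$ that depends only on $m$, and rescale at the end.

Let $U=[u_1,\dots,u_{2m}]$ be an orthogonal matrix, to be chosen in Claim 2. Put
$$\lambda=m^{1/3},\qquad L=2(p+1)\lambda,\qquad\Lambda=\Lambda_{2m},$$
$$A=\lambda U(A_0\oplus I_m)U^T,\qquad S=\operatorname{sym}A,\qquad z=\lambda A^{-1}(u_1+\dots+u_{m/2}).$$
By Lemma 4.3, $A$ is $(1/L)$-cocoercive, $\operatorname{tr}S^{-1}\le7pm/\lambda$, and $\langle u_m,z\rangle=m/2$. Set
$$\mu=(1+4\Lambda\|S^{-1}\|)^{-2},\qquad a=1+\|z\|+2\|Az\|/\mu,\qquad b=3a\|S^{-1/2}\|.$$
These numbers do not depend on $U$, and they lie between $m^{-C}$ and $m^C$.

For $t>0$, define
$$\pi_t(x)=\begin{cases}x,&\|x\|\le t,\\ \big(2t-t^2/\|x\|\big)\,x/\|x\|,&\|x\|>t.\end{cases}$$
This map is injective and bounded by $2t$. Its Jacobians are symmetric, with eigenvalues in $(0,1]$, so it is $1$-cocoercive.

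Let $\chi$ equal $1$ on $2a\mathbb B$, vanish outside $3a\mathbb B$, and be linear in $\|x\|$ in between. Define
$$\begin{aligned}
F_0(x)&=\chi(x)A(x-z)+(1-\chi(x))x+40L\big(\pi_{3a}(x)-\pi_a(x)\big),\\
\Phi_0(y)&=2S^{-1/2}\pi_b(S^{-1/2}y),\\
F_1(x)&=(I+\Phi_0)^{-1}(x-z),\qquad F_2=F_0-F_1.
\end{aligned}$$

**Claim 1:** $F_2$ is injective, $(c/L)$-cocoercive and bounded by $m^C$.

The Jacobians of $F_1$ are symmetric and lie between $0$ and $I$. In particular, $\|F_1(x)\|\le\|x-z\|$. By the choice of $b$, on $2a\mathbb B$ we have
$$F_1(x)=A_1(x-z),\qquad A_1=(I+2S^{-1})^{-1}\preceq S/2.$$
The Jacobians of $\pi_{3a}-\pi_a$ are also symmetric and lie between $0$ and $I$. They are positive definite for $\|x\|>a$, and at least $I/4$ for $2a\le\|x\|\le3a$. We check $F_2'$ in three regions.

- For $\|x\|<2a$, it is $A-A_1$ plus a positive semidefinite matrix of norm at most $40L$. Here $\operatorname{sym}(A-A_1)\succeq S/2$ and $\|(A-A_1)v\|^2\le(2L+1)v^TSv$.
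- For $2a<\|x\|<3a$, the terms other than $40L(\pi_{3a}-\pi_a)$ contribute norm at most $5L+4\le9L$. So $\operatorname{sym}F_2'\succeq LI$ and $\|F_2'\|\le49L$.
- For $\|x\|>3a$, it is symmetric and positive definite, with norm at most $41L$.

In each region, $\|F_2'v\|^2\le CL\langle F_2'v,v\rangle$. Moreover, $\operatorname{sym}F_2'$ is uniformly positive definite on bounded sets, so $F_2$ is injective. Boundedness follows from $x-F_1(x)=z+\Phi_0(F_1(x))$. This proves the claim.

Now put
$$H=\|z\|+4b\|S^{-1/2}\|+\sup_x\|F_2(x)\|,\qquad R=4a+8mH/\mu.$$
These also do not depend on $U$. Let $\zeta$ equal $1$ on $(R/2)\mathbb B$, vanish outside $R\mathbb B$, and be linear in $\|x\|$ in between.

**Claim 2:** Answer each query $x_t$ with the germ at $x_t$ of
$$x\mapsto x+\zeta(x)\big(F_0(x_t)-x_t\big).\tag{4.3}$$
Then $U$ can be chosen so that $\langle u_m,x_t\rangle=0$ for all $t\le m/2$.

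We use the resisting rotation of [18]. Fix $u_1,\dots,u_{m/2}$. On receiving $x_t$, choose the unit vector $u_{m/2+t}$ orthogonal to the earlier columns and to $x_1,\dots,x_t$. There are fewer than $2m$ such conditions. Complete $U$ after query $m/2$.

The query $x_t$ is orthogonal to $u_{m/2+t},\dots,u_m$. So, by Lemma 4.3, $A(x_t-z)$ is determined by $x_t$ and the columns already chosen. The same is then true of (4.3), and the answers are consistent with the final $U$.

Let $\mathcal Y=\{z,0,x_1,\dots,x_{m/2}\}$. Since $\langle u_m,z\rangle=m/2$, the points $0$ and $x_t$ have distance at least $1$ from $z$.

**Claim 3:** There is a Lipschitz map $h$ with the following properties:

- $\|h(x)\|\le H$ for all $x$;
- $h$ equals the constant $F_0(y)-y$ near each $y\in\mathcal Y$, and for $y=z$ this holds on a ball of radius $m^{-C}$;
- almost everywhere, $\operatorname{sym}(I+h')\succeq\mu I$ and $\varphi(I+h')\le Cp^2m^{1/3}$.

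Apply Lemma 4.2 twice. Let $\Gamma_1$ interpolate $\pi_b$ at the points $S^{-1/2}F_1(y)$, $y\in\mathcal Y$. Let $\Gamma_2$ interpolate $F_2$ on $\mathcal Y$. Define
$$\Phi(y)=2S^{-1/2}\Gamma_1(S^{-1/2}y),\qquad\tilde F_1(x)=(I+\Phi)^{-1}(x-z),$$
$$h(x)=\tilde F_1(x)+\Gamma_2(x)-x=-z-\Phi(\tilde F_1(x))+\Gamma_2(x).$$
Then $h$ is bounded by $H$, and it takes the stated constant value near each point of $\mathcal Y$.

We have $F_1(z)=F_2(z)=0$. For the other points $y\in\mathcal Y$,
$$\|F_1(y)\|\ge(1+2\|S^{-1}\|)^{-1},\qquad\|F_2(y)\|\ge\lambda_{\min}(S)/2.$$
The second bound uses monotonicity of $F_2$, and $\operatorname{sym}F_2'\succeq S/2$ on $z+\mathbb B$. So in both interpolations the value belonging to $z$ is at distance at least $m^{-C}$ from the other values. Item 2 of Lemma 4.2 gives the required radius at $z$.

Almost everywhere,
$$I+h'=(I+Y)^{-1}+\Gamma_2',\qquad Y=2S^{-1/2}\Gamma_1'S^{-1/2},$$
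where $Y$ and $\Gamma_2'$ are monotone, $\|\Gamma_1'\|_*\le2\Lambda$ and $\|\Gamma_2'\|_*\le C\Lambda L$. Monotonicity of $Y$ gives
$$\operatorname{sym}(I+Y)^{-1}\succeq(I+Y)^{-1}(I+Y)^{-T}\succeq\mu I.$$
The singular values of $I-(I+Y)^{-1}=Y(I+Y)^{-1}$ are at most $\min\{1,\sigma_i(Y)\}$. Also $|\det(I+Y)|\le\prod_i(1+\sigma_i(Y))$. Both $\min\{1,t\}$ and $\log(1+t)$ are at most $\sqrt t$. Therefore
$$\varphi(I+h')\le3\sum_i\sqrt{\sigma_i(Y)}+\|\Gamma_2'\|_*.$$
Hölder's inequality for singular values, with exponents $2,1,2$, gives
$$\sum_i\sqrt{\sigma_i(Y)}\le\big(4\Lambda\operatorname{tr}S^{-1}\big)^{1/2}.$$
Since $\Lambda=O(p)$, we conclude that
$$\varphi(I+h')\le C\big(p\sqrt{m/\lambda}+p^2\lambda\big)\le Cp^2m^{1/3}.$$

**Claim 4:** After rescaling, $G(x)=x+\zeta(x)h(x)$ has the required properties.

Item 1 holds with outer radius $R$ and an inner radius $m^{-C}\le1/2$. For Item 2, write
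$$G'=\big[(1-\zeta)I+\zeta(I+h')\big]+h\,\nabla\zeta^T.$$
By convexity, the bracket satisfies the bounds of Claim 3. The last term has rank at most one and norm at most $\mu/(4m)$. It increases $\varphi$ by at most $2$ and leaves $\operatorname{sym}G'\succeq(\mu/2)I$.

The germ of $G$ at $x_t$ is (4.3), so the method does make the queries $x_t$ on $G$. We have $\|G(0)\|=\|Az\|=\lambda\sqrt{m/2}$.

If $\|x_t\|\le a$, then $G(x_t)=A(x_t-z)$. By Lemma 4.3 and Claim 2, its inner product with $u_1+\dots+u_m$ is $-\lambda m/2$. Hence $\|G(x_t)\|\ge\|G(0)\|/\sqrt2$. If $\|x_t\|>a$, then
$$\|G(x_t)\|\ge\tfrac\mu2\|x_t-z\|>\|Az\|.$$
This gives Item 3.

Finally, apply this construction to the method with its coordinates scaled by $R$. Then replace $G(x)$ by $G(Rx)/R$, and $z$ by $z/R$. ∎

### 4.4 Nesting the Stages

*Proof of Theorem 1.1, Item 2.* We first prove the following statement by induction on $i\ge1$. For every deterministic local method on $\mathbb R^{2m}$, there is a Lipschitz map $G_i$ such that:

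- $G_i$ is the identity for $\|x\|\ge1$, and it satisfies Item 2 of Proposition 4.4;
- its zero lies in $\mathbb B$, at distance at least $\varrho^i$ from each of the first $im/2$ queries.

The case $i=1$ is Proposition 4.4. For the inductive step, take $G$ and $z$ from that proposition. For any map $\hat G$ that is the identity for $\|x\|\ge1$, consider
$$x\mapsto G(x)+\varrho\,(\hat G-I)\big((x-z)/\varrho\big).$$
This map equals $G$ outside $z+\varrho\mathbb B$, and it is a rescaled copy of $\hat G$ inside. So the first $m/2$ queries do not depend on $\hat G$. The later queries define a deterministic local method for $\hat G$. Choose $\hat G=G_{i-1}$ for that method.

Almost every Jacobian of the resulting map $G_i$ is a Jacobian of $G$ or of $G_{i-1}$, so the bounds do not accumulate. Its zero lies in $z+\varrho\mathbb B$. It is at distance at least $\varrho$ from the first $m/2$ queries, and at least $\varrho^i$ from the next $(i-1)m/2$. This completes the induction.

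By (4.2), $G_i$ is $m^C$-Lipschitz, so $\|G_i(0)\|\le m^C$. Since $\operatorname{sym}G_i'\succeq m^{-C}I$, each of the first $im/2$ queries has relative residual greater than $m^{-Ci}$. Item 3 of Proposition 4.4 also rules out $m/2$ queries for every $\varepsilon\le1/2$. So, on one of these maps, the method needs more than
$$\frac m2\max\Big\{1,\Big\lfloor\frac{\log(1/\varepsilon)}{C\log m}\Big\rfloor\Big\}\ge\frac{c\,m\log(1/\varepsilon)}{\log m}\tag{4.4}$$
queries.

Let $m=2^p$ be the largest power of two with $Cp^2m^{1/3}\le\Psi$, where $C\ge2$ is the constant in Proposition 4.4. For large $\Psi$,
$$c\Psi^3/\log^6\Psi\le m\le\Psi^3/2.$$
On $\mathbb R^n=\mathbb R^{2m}\times\mathbb R^{n-2m}$, consider maps $F(x,x')=\frac32(G_i(x),x')$. A local method for these maps induces one for $G_i$, and the extra coordinates can only increase the residual. So (4.4) applies.

Adding an identity block leaves $\varphi$ unchanged. By (4.2), the matrix $J=G_i'\oplus I$ satisfies
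$$n\log\omega(J)\le\Psi,\qquad\psi(\bar\sigma(J))\le\Psi/n\le\Psi^{-2}.$$
For $\Psi\ge5$ this forces $\bar\sigma(J)\in[\frac23,\frac43]$. Also $\kappa(J)\le m^C\le\Psi^{3C}$. Hence $F\in\mathcal M(n,\Psi,\bar\kappa)$, and (4.4) gives the stated bound. ∎

**Remark 4.5.** The conditions in Item 2 of Proposition 4.4 define a closed convex set of matrices. So every Clarke generalized Jacobian of the hard maps also satisfies (1.2). The lower bound covers semismooth Newton methods with any deterministic choice of generalized Jacobian, including an $\omega$-optimal choice, when line search evaluations are counted.

## 5 Conclusion

For Lipschitz monotone equations whose mean singular value varies by at most a factor of two, a pointwise bound $n\log\omega\le\Psi$ gives a global complexity bound that is polynomial in $\Psi$ and independent of $n$ and $\kappa$. When $n$ and $\bar\kappa$ exceed fixed powers of $\Psi$, the deterministic complexity is $\Psi^3\log(1/\varepsilon)$, up to powers of $\log(\bar\kappa\Psi)$.

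This supports the proposal of [9] to measure generalized Jacobians by $\omega$. It also shows what is lost relative to positive definite linear systems: the sum $\Psi+\log(1/\varepsilon)$ in Kaporin's bound (1.1) becomes a product, and $\Psi$ is cubed.

Several questions remain open.

- With no restriction on $\bar\kappa$, our bounds place the exponent of $\Psi$ between three and six.
- If $\bar\sigma$ ranges over $[1,\Sigma]$, Theorem 3.3 still applies with $L=3\Sigma\Psi$. We do not know whether the dependence on $\Sigma$ can be made logarithmic.
- The lower bound does not cover randomized methods.
- A practical version of Algorithm 3.1 would need a cheap replacement for the centroids.
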